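# On Probability Estimation by Multi-Rate Exponential Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy coders often run exponential smoothing at several rates at once. Existing worst-case analyses cover a single rate and give redundancy $O(s\sqrt n)$ for $n$ letters w.r.t. a piecewise stationary model with $s$ segments. We determine what each further rate is worth. We construct a model that stores only $k$ smoothed distributions and has redundancy $s(n/s)^{1/(k+1)}$, up to logarithmic factors, on every sequence. For bit sequences we prove a matching lower bound for all stable, finite-precision models whose $k$-dimensional state is updated by affine maps. The maps may depend on the time and on the current letter, and the prediction may be a nonlinear function of the state. Thus smoothing at fixed rates attains the optimal exponent among linear recurrences of every dimension.

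## 1 Introduction

**Background.** A statistical compressor keeps an elementary probability estimator in each of its many contexts, so this estimator must be small and fast. It must also follow changing statistics. A standard measure of this ability is the redundancy w.r.t. a Piecewise Stationary Model (PWS), which cuts the input into $s$ segments and uses the best fixed distribution on each.

Exponential smoothing is cheap, but its rate is a compromise: a short memory is noisy and a long memory reacts late. Designers therefore use several rates. The video coding standard VVC combines two [1, 16], and larger banks have been proposed [2]. State-space layers in sequence models [5] take the idea further, with a linear recurrence whose coefficients depend on the input, followed by a nonlinear output function. We ask how much redundancy $k$ rates can save, and whether any other linear recurrence of the same size can save more.

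**Previous Work.** Mattern [12] proved that a single smoothed probability achieves redundancy $O(s\sqrt n)$ on bit sequences. He later obtained $O(s\sqrt{n\log n})$ for every fixed alphabet [13]. Without resource limits the optimal cost per segment is of order $\log n$ [14]. It is attained by mixtures over a growing number of estimators [17, 19], and mixtures over $O(\log n)$ estimators achieve redundancy $O(s\log^2 n)$ [6, 18]. These methods store weights that record the past performance of each estimator. We know of no worst-case bound below $\sqrt n$ for a model that stores only a fixed number of smoothed distributions.

Comparing estimates across time scales is an old idea. It underlies Lepski's method [11] and change detection with two moving averages [10]. Kapralov and Panigrahy [9] used nonlinear functions of discounted sums to bound the regret on intervals under linear loss. Our model is in this tradition.

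Lower bounds for linear recurrences on other tasks typically assume a linear output [4] or count the bits of the state [7]. Our lower bound allows nonlinear outputs, and its exponent is unchanged even at $n^{o(1)}$ bits of precision.

**Our Contribution.** Section 2 defines a model that predicts by a closed-form function of $k$ smoothed distributions, and it defines the much larger class of linear-state models. Section 3 proves an upper bound for the former and a lower bound for the latter. Section 4 tunes the rates and shows that the bounds agree up to logarithmic factors. For a fixed alphabet, two rates give redundancy $O(sn^{1/3}\log^2n)$, three give $O(sn^{1/4}\log^2n)$, and so on, each in constant time per letter. Dimension $\Theta(\log n/\log\log n)$ is necessary and sufficient for polylogarithmic redundancy per segment. Section 5 concludes.

## 2 Preliminaries

**Sequences and Models.** Letters come from an alphabet of size $N\ge2$. We write $x_{1:n}$ for a sequence and $x_I$ for its part in an interval $I$. A model maps the letters seen so far to a distribution on the next letter. If it assigns probability $p_t$ to $x_t$, its code length on $I$ is $\ell(I)=\sum_{t\in I}\ln(1/p_t)$ nats.

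**Entropy and Redundancy.** For a nonnegative vector $u$ indexed by letters let $|u|=\sum_xu(x)$, and define
$$h(u)=|u|\ln|u|-\sum_xu(x)\ln u(x),\qquad J(u,v)=h(u+v)-h(u)-h(v).$$
The value $h(u)$ is the minimum of $\sum_xu(x)\ln(1/q(x))$ over distributions $q$. Hence $h$ is concave and positively homogeneous, and $J\ge0$. The empirical entropy $h(x_I)$ is $h$ applied to the letter counts of $x_I$. For a partition $\mathcal S$ of $[1,n]$ into segments, the redundancy is
$$\operatorname{red}(x_{1:n},\mathcal S)=\sum_{I\in\mathcal S}\big(\ell(I)-h(x_I)\big).$$
We use basic facts on differential entropy and mutual information, and Pinsker's inequality, as in [3].

**Multi-Rate Smoothing of Probabilities.** Let $e_x$ be the unit vector of letter $x$.

**Definition 2.1.** For an integer $k\ge1$ and a real $\rho\ge8$ put
$$T_j=N\rho^j,\qquad \alpha_j=\frac{T_j}{T_j+1},\qquad\lambda=N+\ln\rho .$$
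Model $\mathsf{MSP}(k,\rho)$ stores vectors $c_1,\dots,c_k$. Initially every entry of $c_j$ is $T_j/N$. After letter $x$ the model replaces $c_j$ by $\alpha_j(c_j+e_x)$. To predict, it computes
$$d_j=c_{j+1}-c_j,\qquad Y_j=J(c_j,d_j)\qquad(1\le j<k)$$
and the weights $w_1,\dots,w_k$ with sum 1 and $w_j/w_{j+1}=e^{Y_j-\lambda}$. Its prediction is
$$p(x)=\sum_{j=1}^kw_j\,\frac{c_j(x)+1/2}{T_j+N/2}.$$

We always have $|c_j|=T_j$, and $c_j/T_j$ is the exponentially smoothed distribution of [12] with rate $\alpha_j$. Since $\alpha_j<\alpha_{j+1}$, all entries of $d_j$ stay positive.

One may read $c_j$ as recent data, $d_j$ as older data, and $Y_j$ as the saving from coding the two separately. The weights are recomputed from the $c_j$ and are never stored. The model needs $kN$ real numbers and $O(kN)$ operations per letter, counting $\ln$ and $\exp$ as operations.

**Linear-State Models.** For the lower bound we consider bit sequences. Norms are Euclidean and spectral.

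**Definition 2.2.** A *linear-state model of dimension $k$* has an initial state $z_0\in\mathbb R^k$ and an update
$$z_t=A_t(x_t)z_{t-1}+v_t(x_t).$$
The matrices $A_t(0),A_t(1)$ and vectors $v_t(0),v_t(1)$ are arbitrary. The prediction for $x_{t+1}$ is an arbitrary function of $t$ and $z_t$.

This class contains smoothing with varying rates, counters with scheduled resets or rescaling, all linear filters, and recurrences that are gated by the current letter.

Some limit on precision is unavoidable. A probability smoothed at rate $1/3$ determines the whole past, so an unrestricted output function could simulate any model.

**Assumption 2.3 (precision $b$).** With $M=2^b\ge\max\{n,8\}$, the following hold up to time $n$.

1. Every reachable state has norm at most $M$.
2. Every product of consecutive matrices $A_t(x_t)$ has norm at most $M$.
3. If two states reachable at the same time have distance at most $1/M$, then their probabilities for either letter differ by a factor of at most $e^{1/n}$.

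For $N=2$, $\mathsf{MSP}(k,\rho)$ is a linear-state model with state $(c_1(1),\dots,c_k(1))$ and matrix $\operatorname{diag}(\alpha_j)$. A change of $\delta\le1$ in the state changes each term $u\ln u$ in $Y_j$ by $O(T_k\sqrt\delta)$, and hence changes $\ln p(x)$ by $O(kT_k\sqrt\delta)$. So the model has precision $b=O(\log(nT_k))$.

## 3 Redundancy Analysis

**First Main Result.** The upper bound holds on each interval separately, whatever letters precede it.

**Theorem 3.1.** *Let $L=\ln(N\rho^k+N)$. For every sequence and every interval $I$, model $\mathsf{MSP}(k,\rho)$ satisfies*
$$\ell(I)-h(x_I)\le13k^2NL^2\rho+2|I|\rho^{-k}.$$

The cost per letter is that of the slowest rate. Up to logarithms, the cost per segment depends only on the ratio $\rho$ between neighbouring time scales. For a single rate these two costs are reciprocal, which is the source of the $\sqrt n$ in [12].

The proof needs three lemmas. The first describes how $J$ scales in one argument.

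**Lemma 3.2.** *Let $u,v$ be positive vectors with $|u|=a<a'=|v|$, and let $0<\beta\le1$. If*
$$K\ge\max\Big\{2,\ \ln\Big(1+\frac{a'}{\beta a}\Big)\Big/\ln\frac{a+a'}{2a}\Big\},$$
*then $\beta J(u,v)\le J(\beta u,v)\le K\beta J(u,v)$.*

**Proof.** The left inequality holds because $J(\beta u,v)$ is concave in $\beta$ and vanishes at $\beta=0$. For the right one write
$$J(u,v)=\sum_x\frac{v(x)}{a'}f_a\Big(\frac{u(x)/a}{v(x)/a'}\Big),\qquad f_a(t)=at\ln t-(at+a')\ln\frac{at+a'}{a+a'}.$$
Replacing $f_a$ by $f_{\beta a}$, at the same arguments, gives $J(\beta u,v)$. So it suffices to prove $f_{\beta a}\le K\beta f_a$. We have $f_a(1)=f_a'(1)=0$ and
$$f_a'(t)=a\ln\frac{t(a+a')}{at+a'},\qquad f_a''(t)=\frac{aa'}{t(at+a')}>0 .$$

*Case 1: $t\le a'/a$.* Here $f_{\beta a}''\le2\beta f_a''$. Integrate twice from 1.

*Case 2: $t\ge a'/a$.* Here $f'_{\beta a}(t)\le\beta a\ln(1+\frac{a'}{\beta a})$ and $f_a'(t)\ge f_a'(a'/a)=a\ln\frac{a+a'}{2a}$. Thus $f'_{\beta a}\le K\beta f_a'$. Integrate from $a'/a$ and use Case 1. ∎

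Now consider one step with letter $x$. From here on a prime marks a quantity after the update. Put
$$c_j^+=c_j+e_x,\qquad Y_j^+=J(c_j^+,d_j),\qquad G_j=Y_j^+-Y_j' .$$
So $G_j$ is the part of $Y_j^+$ that is lost by discounting. Let $\kappa=2L/\ln\rho$ and $\Lambda=k(\lambda+1)$.

**Lemma 3.3.** *For $j<k$ we have $Y_j'/T_j\le G_j\le2\kappa Y_j'/T_j$.*

**Proof.** With $\beta=1-\alpha_j/\alpha_{j+1}$ the update gives
$$d_j'=\alpha_{j+1}(d_j+\beta c_j^+).\tag{1}$$
By homogeneity of $h$ we get $Y_j'=\alpha_{j+1}\big(Y_j^+-J(\beta c_j^+,d_j)\big)$.

We apply Lemma 3.2 with $a=T_j+1$ and $a'=T_{j+1}-T_j$. Here $a'/(\beta a)=T_{j+1}$. Since $T_j\ge16$, we also have $(a+a')/(2a)\ge8\rho/17\ge\sqrt\rho$. So we may take $K=2\ln(1+T_{j+1})/\ln\rho\le\kappa$. Using $\alpha_{j+1}\beta=\alpha_{j+1}-\alpha_j$ we obtain
$$\frac{Y_j^+}{T_j+1}\le G_j\le\frac{KY_j^+}{T_j+1}.$$
To finish, substitute $Y_j^+=Y_j'+G_j$ and note that $K\le2+\ln(1+T_j)\le(T_j+1)/2$. ∎

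The next lemma compares the prediction with any single level $m$.

**Lemma 3.4.** *Let $\Delta_j=h(c_j^+)-h(c_j)$. Put $\varepsilon_m=(N+2\kappa\Lambda)/T_m$ for $m<k$, and $\varepsilon_k=N/T_k$. Then for $1\le m\le k$,*
$$\ln\frac1{p(x)}\le\Delta_m+\ln\frac{w_m'}{w_m}+\varepsilon_m .$$

**Proof.** Let $\nu_j=N/(2T_j)$. By concavity of the logarithm,
$$\Delta_j=\int_0^1\ln\frac{T_j+t}{c_j(x)+t}\,dt\ge\ln\frac{T_j}{c_j(x)+1/2}.$$
Hence $p(x)\ge\sum_jw_je^{-\Delta_j-\nu_j}$.

Define $\Gamma_1,\dots,\Gamma_k$ by $\Gamma_m=0$ and $\Gamma_{j+1}-\Gamma_j=G_j$. Since $Y_j'-Y_j=\Delta_{j+1}-\Delta_j-G_j$, the number $\ln(w_j'/w_j)+\Delta_j-\Gamma_j$ does not depend on $j$. Therefore
$$p(x)\ge\frac{w_m}{w_m'}e^{-\Delta_m}\sum_jw_j'e^{-\Gamma_j-\nu_j}.$$
By Jensen's inequality it remains to show $\sum_jw_j'(\Gamma_j+\nu_j)\le\varepsilon_m$.

*Levels $j<m$.* Lemma 3.3 gives $\Gamma_j\le-G_j\le-Y_j'/T_j$. Since $e^y(N-y)\le e^{N-1}$ for all $y$,
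$$w_j'(\Gamma_j+2\nu_j)\le w_{j+1}'e^{Y_j'-\lambda}\,\frac{N-Y_j'}{T_j}\le\frac{w_{j+1}'}{eT_{j+1}}\le w_{j+1}'\nu_{j+1}.$$
Subtract $w_j'\nu_j$ and sum over $j<m$. The sum telescopes, so these levels contribute at most $\nu_m$.

*Levels $j\ge m$.* The terms $w_j'\nu_j$ sum to at most $\nu_m$. This settles the case $m=k$. For $j>m$, Lemma 3.3 gives
$$\Gamma_j\le\frac{2\kappa}{T_m}\sum_{m\le i<j}Y_i'=\frac{2\kappa}{T_m}\Big((j-m)\lambda+\ln\frac{w_m'}{w_j'}\Big).$$
As $\sum_jw_j'\ln(1/w_j')\le\ln k$, we get $\sum_{j>m}w_j'\Gamma_j\le2\kappa\Lambda/T_m$. ∎

We now pass the comparison from the fastest level to the slowest. As in [13], the potential is a divergence from the competitor. The additional point is that the gain at one level pays for the divergence of the next.

**Proof of Theorem 3.1.** Let $\hat q$ be the empirical distribution of $x_I$, and let $q(x)=(T_k\hat q(x)+1)/(T_k+N)$. Coding $x_I$ with $q$ costs at most $h(x_I)+|I|\rho^{-k}$. Define
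$$Z(u)=\sum_xu(x)\ln\frac1{q(x)}-h(u),\qquad\Pi_m=Z(c_m)+\ln\frac1{w_m}.$$
The function $Z$ is homogeneous and subadditive, and $0\le Z(u)\le|u|L$. In particular $\Pi_m\ge0$.

*One step.* We have $\Delta_m=\ln(1/q(x))+Z(c_m)-Z(c_m^+)$ and $Z(c_m^+)=(1+1/T_m)Z(c_m')$. So Lemma 3.4 becomes
$$\ln\frac{q(x)}{p(x)}\le\Pi_m-\Pi_m'-\frac{Z(c_m')}{T_m}+\varepsilon_m .\tag{2}$$

*Changing the level.* Let $m<k$. From $Y_m=Z(c_m)+Z(d_m)-Z(c_{m+1})$ we get
$$\Pi_{m+1}=\Pi_m+Z(d_m)-\lambda.\tag{3}$$
By (1), subadditivity and $\alpha_{m+1}-\alpha_m\le1-\alpha_m=\alpha_m/T_m$,
$$Z(d_m')\le\alpha_{m+1}Z(d_m)+\frac{Z(c_m')}{T_m}.\tag{4}$$

*Stages.* Split $I$ into consecutive stages. Stage $m<k$ has $n_m=\lceil(T_{m+1}+1)L\rceil\le2\rho LT_m$ steps, and stage $k$ is the rest. The interval may end in any stage.

We have $\alpha_{m+1}^{n_m}\le e^{-L}\le1/T_k$, and always $Z(d_m)\le T_kL$. Iterating (4) over a complete stage $m<k$ therefore shows that at its end
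$$Z(d_m)\le L+\sum Z(c_m')/T_m,$$
where the sum runs over the stage. We sum (2) over the stage and apply (3) at its end:
$$\sum\ln\frac{q(x)}{p(x)}\le\Pi_m^{\rm start}-\Pi_{m+1}^{\rm end}+L+n_m\varepsilon_m .$$
In the stage in which $I$ ends we use only (2) and $\Pi_m\ge0$. The potentials then telescope over the stages.

Since all $Y_j\ge0$, we have $1/w_1\le ke^{(k-1)\lambda}$, so $\Pi_1\le N\rho L+\Lambda$. Altogether,
$$\begin{aligned}\ell(I)-h(x_I)&\le N\rho L+\Lambda+(k-1)\big(L+2\rho L(N+2\kappa\Lambda)\big)+2|I|\rho^{-k}\\&\le2k\rho L(N+2\kappa\Lambda)+2|I|\rho^{-k}.\end{aligned}$$
Finally, $N\le\kappa\Lambda/2$ and $\kappa\Lambda=2kL\big(1+\frac{N+1}{\ln\rho}\big)\le\frac52kNL$ give the claim. ∎

**Second Main Result.** We now show that no linear recurrence makes substantially better use of $k$ dimensions.

**Theorem 3.5.** *There are absolute constants $c,C>0$ with the following property. Consider a linear-state model of dimension $k$ that satisfies Assumption 2.3, and let $s_0=Ck^2b^2$. For every $s$ with $s_0\le s\le n$ there are a bit sequence and a partition $\mathcal S$ with at most $s$ segments such that*
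$$\operatorname{red}(x_{1:n},\mathcal S)\ge c\,\frac s{s_0}\Big(\frac ns\Big)^{1/(k+1)}-1 .$$

The idea is that $k$ directions cannot cover $k+1$ ranges of time scales. In an uncovered range, each direction either forgets very quickly or hardly at all. We choose a bias that is too weak for the fast directions to detect. The slow directions nearly preserve volume, so whenever they learn the sign of a new bias, their entropy rises. That entropy is bounded, so they can learn only a few signs.

Balancing information against volume is familiar from data-rate theorems in control [15]. The numbers $V_i$ below are a finite version of the sub-actions used in ergodic optimization [8].

Let $m=\lfloor(n/s)^{1/(k+1)}\rfloor\le M$ and $D=12k\ln M$. An *epoch* is an interval of length $m^{k+1}$. For an interval $I$ let $\Phi_I$ be the product of the matrices $A_t(x_t)$ over $I$. We write $\mathbb E_0$ for expectation under independent fair bits. The following lemma finds the uncovered range.

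**Lemma 3.6.** *Every epoch contains $m$ consecutive windows of equal length $W$ for which the following holds, with some $0\le r\le k$. Let $\Phi_i$ be the matrix product over window $i$. There are $k\times r$ matrices $U_i$ with orthonormal columns, $k\times k$ matrices $\hat\Phi_i=\hat\Phi_iU_iU_i^\top$, and numbers $V_i\in[0,r\ln2M]$. Each depends only on the bits in window $i$, and:*

- *(a) $\|\hat\Phi_i\|\le M$, and every product $\hat\Phi_j\cdots\hat\Phi_i$ has norm at most $2M$.*
- *(b) Call window $i$ bad if $\|\hat\Phi_i-\Phi_i\|>M^{-6}$. Under fair bits this has probability at most $M^{-5}$.*
- *(c) For $i<m$ let $B_i=U_{i+1}^\top\hat\Phi_iU_i$ and $g_i=V_i-V_{i+1}-\ln|\det B_i|$. Then $g_i\in[0,\infty]$ and*
$$\sum_{i<m}\mathbb E_0\min\{g_i,D\}\le56kD\ln M .$$

For $r=0$, determinants are 1 and vectors in $\mathbb R^r$ have entropy 0.

**Proof.** Let $\sigma_j$ denote the $j$-th largest singular value, with $\sigma_0=1$ and $\sigma_{k+1}=0$. Take the largest $r\le k$ for which the epoch contains an interval $I$ of length $m^{k+1-r}$ with
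$$\mathbb E_0\sigma_r(\Phi_I)\ge M^{-11r}.$$
The value $r=0$ qualifies. Split $I$ into $m$ windows of length $W=m^{k-r}$. By maximality,
$$\mathbb E_0\sigma_{r+1}(\Phi_i)<M^{-11(r+1)}.\tag{5}$$
Let $U_i$ consist of $r$ leading right singular vectors of $\Phi_i$. Put $\hat\Phi_i=\Phi_iU_iU_i^\top$ if $\sigma_{r+1}(\Phi_i)\le M^{-6}$, and $\hat\Phi_i=0$ otherwise. The window is bad exactly in the second case. In both cases
$$\|\hat\Phi_i\|\le M,\qquad\|\hat\Phi_i-\Phi_i\|\le M^7\sigma_{r+1}(\Phi_i).\tag{6}$$

*Parts (a) and (b).* Part (b) follows from (5) by Markov's inequality. A product that contains a bad window is zero. For any other product, the identity
$$\hat\Phi_j\cdots\hat\Phi_i-\Phi_j\cdots\Phi_i=\sum_{l=i}^j(\Phi_j\cdots\Phi_{l+1})(\hat\Phi_l-\Phi_l)(\hat\Phi_{l-1}\cdots\hat\Phi_i)\tag{7}$$
and induction on the length bound the norm by $M+m\cdot M\cdot M^{-6}\cdot2M\le2M$.

*Part (c).* For $r=0$ take $V_i=0$. Now let $r\ge1$. We have
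$$B_{j-1}\cdots B_i=U_j^\top\hat\Phi_{j-1}\cdots\hat\Phi_iU_i,$$
which has norm at most $2M$. Given the bits of window $i$, let $V_i$ be the maximum of $\ln|\det(B_{j-1}\cdots B_i)|$ over $i\le j\le m$ and over all contents of the later windows. The choice $j=i$ contributes 0. Hence $0\le V_i\le r\ln2M$. The definition also gives $V_i\ge\ln|\det B_i|+V_{i+1}$, that is, $g_i\ge0$.

Singular values are 1-Lipschitz in the spectral norm. So (5), (6) and (7) yield
$$\mathbb E_0\sigma_r(\hat\Phi_m\cdots\hat\Phi_1)\ge M^{-11r}-2mM^9M^{-11(r+1)}\ge\tfrac12M^{-11r}.$$
With $B=B_{m-1}\cdots B_1$ we have $\hat\Phi_m\cdots\hat\Phi_1=\hat\Phi_mU_mBU_1^\top$. Therefore
$$\exp\Big(-\frac1r\sum_ig_i\Big)\ge\frac{|\det B|^{1/r}}{2M}\ge\frac{\sigma_r(B)}{2M}\ge\frac{\sigma_r(\hat\Phi_m\cdots\hat\Phi_1)}{2M^2}.$$
Since $D\ge r$, it follows that $\mathbb E_0\exp(-\sum_ig_i/D)\ge M^{-14k}$.

Each $g_i$ depends only on windows $i$ and $i+1$, so the $g_i$ with odd $i$ are independent. Using $g_i\ge0$ and $e^{-y}\le1-\frac12\min\{y,1\}$ for $y\ge0$, we get
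$$M^{-14k}\le\prod_{i\text{ odd}}\mathbb E_0e^{-g_i/D}\le\exp\Big(-\frac1{2D}\sum_{i\text{ odd}}\mathbb E_0\min\{g_i,D\}\Big).$$
The same holds for even $i$. Taking logarithms and adding proves (c). ∎

**Proof of Theorem 3.5.** Fix an epoch, the windows of Lemma 3.6, and all bits before the first window. We construct a random input that has $O(k^2b^2)$ segments and causes constant expected redundancy in each window.

*Runs.* Let $\epsilon=1/100$. For $\omega\in\{0,1\}^W$ let $S(\omega)$ be the number of ones minus the number of zeros. For $\mu\in[-1,1]$ define the distribution
$$P_\mu(\omega)=2^{-W}\big(1+\epsilon\mu\operatorname{sgn}S(\omega)\big).$$
Let $X_i$ be the content of window $i$. We group the windows into consecutive *runs*. Each run draws a fresh uniform sign $\theta\in\{-1,1\}$. Its first window has the fair law $P_0$. Its other windows, called *biased*, have law $P_\theta$. Given the signs, all windows are independent. The lengths of the runs are specified below.

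*A noisy copy of the state.* Let $z^{(i)}$ be the state before window $i$. Then $z^{(i+1)}=\Phi_iz^{(i)}+o_i$, where $o_i$ depends only on $X_i$ and $\|o_i\|\le M+M^2$. Let the $\xi_i$ be independent of each other and of the input, and uniform in the ball of radius $M^{-6}$ in $\mathbb R^r$. Put
$$\tilde z^{(1)}=z^{(1)},\qquad y_i=U_i^\top\tilde z^{(i)}+\xi_i,\qquad\tilde z^{(i+1)}=\hat\Phi_iU_iy_i+o_i .$$
Thus $\tilde z^{(i+1)}=\hat\Phi_i\tilde z^{(i)}+\hat\Phi_iU_i\xi_i+o_i$. Unrolling this with (a) gives $\|\tilde z^{(i)}\|\le3M^4$ and $\|y_i\|\le4M^4$. Moreover,
$$\tilde z^{(i+1)}-z^{(i+1)}=\hat\Phi_i(\tilde z^{(i)}-z^{(i)})+(\hat\Phi_i-\Phi_i)z^{(i)}+\hat\Phi_iU_i\xi_i .$$
So if no window before $j$ is bad, then
$$\|\tilde z^{(j)}-z^{(j)}\|\le m\cdot2M\cdot2M^{-5}\le4M^{-3}.\tag{8}$$

*When a run ends.* The first run starts at window 1. Suppose the current run, with sign $\theta$, contains windows $i,\dots,j-1$. Let $\iota_j$ be the conditional mutual information of $\theta$ and $y_j$ given $X_j$, computed as if window $j$ were fair. If $\iota_j>\epsilon^2/2$, window $j$ starts a new run. Otherwise it joins the current run as a biased window. This rule refers only to distributions, so the boundaries of the runs are not random.

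*There are few runs.* Let $\mathsf H$ denote differential entropy. Consider a run that starts at $i$ and is followed by a run starting at $j$. Fix values of $\theta,X_i,\dots,X_j$, and under this condition put $\psi_l=\mathsf H(y_l)+V_l$ for $i\le l\le j$.

The vector $y_l$ contains the independent summand $\xi_l$ and lies in the ball of radius $4M^4$. Hence all $\psi_l$ lie in one fixed interval of length $r\ln(4M^{10})+r\ln2M\le D$. Under our condition, $y_{l+1}$ equals $B_ly_l+\xi_{l+1}$ plus a constant, so $\mathsf H(y_{l+1})\ge\mathsf H(y_l)+\ln|\det B_l|$. Together these facts give
$$\psi_{l+1}\ge\psi_l-\min\{g_l,D\}.\tag{9}$$

For each start $i$ of a run let $\Psi_i=\mathsf H(y_i\mid X_i)+\mathbb EV_i$. These numbers lie in the same interval. The vector $\tilde z^{(i)}$ is independent of $(\theta,X_i,\dots,X_j)$, so $\mathbb E\psi_i=\Psi_i$. Since conditioning does not increase entropy, (9) yields
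$$\Psi_j-\iota_j=\mathsf H(y_j\mid X_j,\theta)+\mathbb EV_j\ge\mathbb E\psi_j\ge\Psi_i-\sum_{i\le l<j}\mathbb E\min\{g_l,D\}.$$
The law of two adjacent windows is pointwise at most $(1+\epsilon)^2\le2$ times the fair law. We sum over all runs but the last and apply (c). As $\iota_j>\epsilon^2/2$ at each boundary, the number of runs is at most
$$1+2\epsilon^{-2}(D+112kD\ln M)=O(k^2b^2).$$
In each run we let the fair window form one segment, and the biased windows, if any, form another.

*Redundancy of a fair window.* The expected code length of the model is at least $W\ln2$. By Pinsker's inequality $h(X_i)\le W\ln2-S(X_i)^2/(2W)$. So the expected redundancy is at least $1/2$.

*The competitor on a biased window.* Let $\gamma=\epsilon/\sqrt{12W}$. Throughout the biased segment the competitor may give a 1-bit probability $(1+\theta\gamma)/2$. By Hölder's inequality,
$$\mathbb E_0|S|\ge(\mathbb E_0S^2)^{3/2}/(\mathbb E_0S^4)^{1/2}\ge\sqrt{W/3},$$
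and $\mathbb E[\theta S(X_j)]=\epsilon\,\mathbb E_0|S|$ for a biased window $j$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the competitor's expected code length on this window is at most
$$W\ln2-\gamma\epsilon\sqrt{W/3}+\gamma^2W=W\ln2-\epsilon^2/12 .\tag{10}$$

*The model on a biased window $j$.* If no earlier window is bad, let $z^*$ be the state nearest to $\tilde z^{(j)}$ among those reachable at the start of window $j$, with ties broken by a fixed rule. Otherwise let $z^*=z^{(j)}$. By (8), $\|z^*-z^{(j)}\|\le8M^{-3}$. If we feed the same bits to both states, they stay within distance $8M^{-2}\le1/M$. By Assumption 2.3, the two code lengths of the window differ by at most $W/n$.

Given $z^*$, the window has law $P_\mu$ with $\mu=\mathbb E[\theta\mid z^*]$. The Kullback–Leibler divergence of $P_\mu$ from $P_0$ is at most their $\chi^2$-divergence, which is at most $\epsilon^2\mu^2\le\epsilon^2|\mu|$. Code length is at least entropy on average, so the model's expected code length is at least
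$$W\ln2-\epsilon^2\,\mathbb E|\mu|-W/n.\tag{11}$$

Now $\mathbb E|\mu|$ is the total variation distance between the laws of $z^*$ given $\theta=1$ and given $\theta=-1$. It is zero if window $j-1$ is the fair window of the run. Otherwise window $j-1$ is biased, so $\iota_{j-1}\le\epsilon^2/2$, and we bound the distance in three steps.

1. Given either sign, a bad window occurs with probability at most $2M^{-4}$, by (b). Outside this event $z^*$ is a fixed function of $(y_{j-1},X_{j-1})$.
2. Making window $j-1$ fair changes each of the two conditional laws of this pair by at most $\epsilon/2$ in total variation.
3. After this change the pair has mutual information $\iota_{j-1}$ with $\theta$. By Pinsker's inequality its two conditional laws are then within $\sqrt{2\iota_{j-1}}\le\epsilon$.

Hence $\mathbb E|\mu|\le4M^{-4}+2\epsilon<1/24$. By (10) and (11), each biased window contributes at least $\epsilon^2/24-W/n$ to the expected redundancy.

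*Combining epochs.* Some realization of the $m$ windows therefore has redundancy at least $m\epsilon^2/24-mW/n$. The interval $[1,n]$ contains $\lfloor s/s_0\rfloor$ disjoint epochs. We treat them from left to right and fix such a realization in each.

At positions outside the windows we choose a bit to which the model gives probability at most $1/2$. Each maximal interval of such positions is a segment with nonnegative redundancy. For large enough $C$ there are at most $s$ segments in total. The terms $mW/n$ sum to at most 1, so
$$\operatorname{red}(x_{1:n},\mathcal S)\ge\frac{\epsilon^2}{24}\Big\lfloor\frac s{s_0}\Big\rfloor m-1\ge\frac{\epsilon^2}{96}\,\frac s{s_0}\Big(\frac ns\Big)^{1/(k+1)}-1 .\qquad∎$$

## 4 Choice of Smoothing Rates

**A Given Number of Rates.** We balance the two terms of Theorem 3.1.

**Corollary 4.1.** *Let $1\le k\le\ln n$ and $1\le s\le n$. With $\rho=\max\{8,(n/s)^{1/(k+1)}\}$, the redundancy of $\mathsf{MSP}(k,\rho)$ w.r.t. any partition with at most $s$ segments is*
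$$O\big(k^2N\ln^2(Nn)\cdot s\,(n/s)^{1/(k+1)}\big).$$
*With $\rho=\max\{8,n^{1/(k+1)}\}$ it is $O\big(k^2N\ln^2(Nn)\cdot s\,n^{1/(k+1)}\big)$ for all $s$ simultaneously.*

**Proof.** Summing Theorem 3.1 over the segments gives the bound $13k^2NL^2\rho s+2n\rho^{-k}$. For both choices $\rho^k\le n^3$, so $L=O(\ln(Nn))$. Now substitute $\rho$. ∎

Let $R(n,s,k,b)$ be the infimum, over linear-state models of dimension $k$ and precision $b$, of the worst-case redundancy on $n$ bits w.r.t. partitions with at most $s$ segments.

**Corollary 4.2.** *There are absolute constants $c',C'>0$ such that for $1\le k\le\ln n$, $b\ge C'\ln n$ and $Ck^2b^2\le s\le n$,*
$$\frac{c'}{k^2b^2}\;s\Big(\frac ns\Big)^{\frac1{k+1}}-1\;\le\;R(n,s,k,b)\;\le\;C'k^2\ln^2n\;\cdot s\Big(\frac ns\Big)^{\frac1{k+1}}.$$

**Proof.** The lower bound is Theorem 3.5. For the upper bound, the first model of Corollary 4.1 with $N=2$ has $T_k\le2n^3$. By Section 2 it has precision $O(\ln n)$, and hence every larger precision. ∎

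For $k=1$ this shows that the exponent $1/2$ of [12] cannot be lowered by any schedule of rates, by letter-dependent rates, or by a nonlinear output function, as long as $b=n^{o(1)}$.

**A Growing Number of Rates.** We can also say how large a linear state must be to match the mixture methods up to logarithms.

**Corollary 4.3.** *Consider linear-state models with precision $(\ln n)^{O(1)}$. Dimension $\Theta(\ln n/\ln\ln n)$ is necessary and sufficient for redundancy $s(\ln n)^{O(1)}$ on all bit sequences and for all $s$.*

**Proof.** For $k=\lceil\ln n/\ln\ln n\rceil$ we have $n^{1/(k+1)}\le\ln n$, so Corollary 4.1 gives redundancy $O(s\ln^5n)$. For necessity we may assume $k\le\ln n$, so that $s_0=(\ln n)^{O(1)}$. Theorem 3.5 with $s=\lceil s_0\rceil$ then forces $n^{1/(k+1)}\le(\ln n)^{O(1)}$. ∎

## 5 Conclusion

A bank of $k$ exponential smoothers, with no further memory, achieves redundancy $s(n/s)^{1/(k+1)}$ up to logarithmic factors. On bit sequences no stable, finite-precision linear recurrence of dimension $k$ has a better exponent. Coupled coordinates, time-varying coefficients and gating by the current letter do not change this.

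Several questions remain open. We have not determined the logarithmic factors, and for $k=1$ the bound of [12] is sharper than ours in this respect. The lower bound needs at least $Ck^2b^2$ segments, so a constant number of changes might be cheaper to track. It also does not cover stacked recurrences, in which one state controls the coefficients of another. Finally, we have not optimized the constants or tested $\mathsf{MSP}$ on real data.
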